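# HoroStacks: Universal Hyperbolic Dimensionality Reduction via Repeated Horospherical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which maps between hyperbolic spaces can be assembled from the horospherical projections used by HoroPCA. These projections never increase distances, so neither do their compositions. We prove that, up to a universal additive constant, this is the only restriction. On every bounded set, every non-expanding map $\mathbb H^D\to\mathbb H^K$ is within distance $C$ of a composition of horospherical projections, where $C$ does not depend on the dimensions, the number of points or the diameter. Compositions therefore nearly maximize explained variance among all non-expanding reductions, whereas a single projection can lose almost all of it. For maps whose Lipschitz constant is below a universal threshold, the error can be made arbitrarily small. Finally, we show that the constant cannot be removed in general, for a reason that has no Euclidean counterpart: if compositions of some family of non-expanding hyperbolic layers approximate all non-expanding maps, then single layers already do.

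## 1 Introduction

Hierarchical data is often represented in hyperbolic space, and working with such representations calls for ways to lower their dimension. HoroPCA, introduced by Chami, Gu, Nguyen and Ré [6], does this with *horospherical projections*. Like orthogonal projections, these maps preserve coordinates along chosen directions and are non-expanding. HoroPCA selects the projection that keeps the data most spread out, and its authors suggest using the same concepts to design neural network operations.

Both uses raise the question of how much is lost by committing to this particular kind of map. One projection can be far worse than the best non-expanding map (Proposition 4.3), so we study compositions, which we call **stacks**.

In Euclidean space, simple non-expanding layers were recently shown to approximate every non-expanding map [9, 14]. There, any contraction of a finite set can be carried out gradually in a higher dimension, by interpolating squared distances. This is the *leapfrog lemma* [1, 4]. It relies on the convexity of the set of squared Euclidean distance matrices, and the corresponding set of hyperbolic Gram matrices is not convex.

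Our approach to the hyperbolic problem has three ingredients.

1. A reduction from stacks to continuous **motions** that never increase a distance (Section 3.1).
2. A hyperbolic **leapfrog** motion. Roughly, it applies when geodesics heading toward a fixed ideal point are sent to curves that do not backtrack (Section 3.2).
3. A **straightening** deformation, which removes the backtracking from an arbitrary non-expanding map. It acts at all scales at once, but no distance decreases by more than a universal constant along the way (Section 3.3).

We obtain three results. (i) Stacks reproduce every non-expanding map up to a universal additive error (Theorem 4.1). This is most informative for hierarchical data, where distances are large. (ii) Stacks reproduce every $L_0$-Lipschitz map to arbitrary accuracy, for a universal $L_0>0$ (Theorem 4.4). (iii) The error in (i) cannot be zero, and $L_0$ cannot be $1$. More strongly, depth never makes a non-universal family of non-expanding hyperbolic layers universal (Theorem 5.2).

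## 2 Background

We recall the models of hyperbolic space that we use, the projections of [6], and the description of configurations by Gram matrices. Unless stated otherwise, $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1 Models of Hyperbolic Space

**The hyperboloid.** Equip $\mathbb R^{1,D}$ with the form $\langle x,y\rangle=x_0y_0-\sum_{i\ge1}x_iy_i$. Then $\mathbb H^D=\{\langle x,x\rangle=1,\ x_0>0\}$ and $\cosh d(x,y)=\langle x,y\rangle$. A *new coordinate* is a vector $e$ with $\langle e,e\rangle=-1$ that is orthogonal to everything defined before it. We sometimes add a Hilbert space of new coordinates. Finitely many points still lie in a finite-dimensional hyperbolic space.

Let $\mathcal C=\{\langle w,w\rangle\ge0,\ w_0\ge0\}$ be the future cone, and write $w\succeq w'$ if $w-w'\in\mathcal C$. The form is nonnegative on $\mathcal C\times\mathcal C$. For points $P,Q$ of hyperbolic space,
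$$P\preceq e^{d(P,Q)}Q.\tag{1}$$

**The half-space.** Here points are $a=(x_a,s_a)\in\mathbb R^{D-1}\times(0,\infty)$, and
$$2\sinh\frac{d(a,b)}2=\frac{\|a-b\|}{\sqrt{s_as_b}}.\tag{2}$$
In hyperboloid coordinates, $1/s_a=\langle a,o_\infty\rangle$ for a fixed null vector $o_\infty\in\mathcal C$.

**Standard facts.** A non-expanding map from a subset of $\mathbb H^N$ to $\mathbb H^N$ has a non-expanding extension to the whole space [18]. Composing with a closest-point projection gives the same statement when the two dimensions differ. Shrinking along geodesics toward a point by a ratio $\theta<1$ is $\theta$-Lipschitz [5].

Finally, let $(x|y)_z=\frac12(d(x,z)+d(y,z)-d(x,y))$. There is a constant $h$ with
$$(x|y)_z\ge\min\{(x|v)_z,(v|y)_z\}-h\tag{3}$$
for all points [5]. It is universal because any four points lie in a copy of $\mathbb H^3$.

### 2.2 Horospherical Projections

An ideal point is represented by a nonzero null vector $p\in\mathcal C$. Its Busemann coordinate is $\log\langle x,p\rangle$. Take independent ideal points $p_1,\dots,p_k$ of $\mathbb H^N$, with $1\le k\le N$, and a base point $b$. The horospherical projection sends $x$ to the point of the geodesic hull $M$ of $b,p_1,\dots,p_k$ that has the same $k$ Busemann coordinates. If there are two such points, it takes the one closer to $b$.

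We use the following properties from [6]. The projection is non-expanding. For $k=1$ it fixes $M$. For $k\ge2$ it rotates each point around the geodesic hull of $p_1,\dots,p_k$, called the *spine*, into the half of $M$ containing $b$. In particular, for $k=N\ge2$ it is a **fold**: it fixes one side of a hyperplane and reflects the other side onto it.

**Definition 2.1.** A *stack* $F:\mathbb H^D\to\mathbb H^K$ consists of the inclusion of $\mathbb H^D$ in some $\mathbb H^N$, followed by finitely many horospherical projections. The last projection has a $K$-dimensional target, which is identified isometrically with $\mathbb H^K$.

### 2.3 Hyperbolic Kernels

A kernel $G(a,b)$ is *hyperbolic* if its restriction to each finite set is the Gram matrix $\langle x_a,x_b\rangle$ of points in some $\mathbb H^N$. A symmetric matrix with positive entries and unit diagonal is hyperbolic exactly when it has one positive eigenvalue. Powers and inequalities of kernels are taken entrywise.

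If $G$ is hyperbolic, then so is $G^\theta$ for $0<\theta\le1$ [12]. The kernel $G^{-1}$ is positive semidefinite [8], as one sees by expanding $1/\langle x,y\rangle$ in a geometric series. Hence $G^{-2}$ is positive semidefinite too.

**Padding.** If $\Psi$ is positive semidefinite with unit diagonal and $\lambda\ge1$, then
$$\lambda G-(\lambda-1)\Psi\quad\text{is hyperbolic.}\tag{4}$$
It is realized by the points $\sqrt\lambda\,x_a+\sqrt{\lambda-1}\,\psi_a$, where the $\psi_a$ realize $\Psi$ in new coordinates. Each point moves by $\operatorname{arccosh}\sqrt\lambda$.

For $\Psi=I$ we write $G^{[\lambda]}$. This multiplies the off-diagonal entries by $\lambda$. If $\lambda>1$, the padded points are linearly independent and $G^{[\lambda]}$ is nonsingular.

## 3 Generalizing the Leapfrog Lemma to Hyperbolic Space

For hyperbolic kernels on a finite set, write $G\rightsquigarrow G'$ if some continuous path of hyperbolic kernels leads from $G$ to $G'$ with every entry non-increasing. Section 3.1 shows that such motions can be carried out by stacks. Sections 3.2 and 3.3 construct the motions.

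### 3.1 From Motions to Stacks

**Proposition 3.1.** *Let $x_1,\dots,x_n\in\mathbb H^D$ and $y_1,\dots,y_n\in\mathbb H^K$ have Gram matrices $G_x\rightsquigarrow G_y$. For every $\eta>0$ there is a stack $F$ with $d(F(x_i),y_i)\le\eta$ for all $i$.*

*Proof.* Pad the whole path with some $\lambda>1$. The padded path is compact and consists of nonsingular matrices. Thus every symmetric matrix with unit diagonal that is close enough to it is hyperbolic. After subdividing finely, we can pass from $G_x^{[\lambda]}$ to $G_y^{[\lambda]}$ through hyperbolic matrices, lowering one distance at each step.

Work in $\mathbb H^N$ with $N=n+\max(D,K)$. Suppose a step lowers the distance between points $i$ and $j$ of a configuration $z$. Congruent configurations differ by an isometry, so we can realize the next configuration $z'$ with $z'_k=z_k$ for all $k\ne j$. The bisector of $z_j$ and $z'_j$ contains every $z_k$ with $k\neq i,j$, and $z_i$ lies on the side of $z'_j$. The fold onto that side sends $z$ to $z'$.

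These folds send the padded $x_i$ to a congruent copy of the padded $y_i$. The corresponding copies of the $y_i$ lie in a $K$-dimensional geodesic submanifold $M$. Finish with a horospherical projection onto $M$ that fixes them; for $K\ge2$, choose a spine that has all of them on one side. All the maps are non-expanding, so $d(F(x_i),y_i)\le2\operatorname{arccosh}\sqrt\lambda$. Take $\lambda$ close to $1$. ∎

### 3.2 A Leapfrog Motion

**Lemma 3.2.** *Let $(x_a)$ and $(y_a)$ be finite configurations, and let $o,o'$ be nonzero vectors in the respective future cones. Put $\kappa_a=\langle x_a,o\rangle/\langle y_a,o'\rangle$. If*
$$\frac{\kappa_a}{\kappa_b}\,G_y(a,b)\le G_x(a,b)\qquad\text{for all }a\ne b,$$
*then $G_x\rightsquigarrow G_y$.*

*Proof.* For $t\in[0,1]$, consider the matrix $(1-t)G_x(a,b)+t\kappa_a\kappa_bG_y(a,b)$. If $\sum c_a\langle x_a,o\rangle=0$, then $\sum c_ax_a\perp o$ and $\sum c_a\kappa_ay_a\perp o'$. Both vectors therefore have nonpositive square. So the matrix is nonpositive on a hyperplane, and it has one positive eigenvalue.

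Normalizing its diagonal gives a path of hyperbolic kernels from $G_x$ to $G_y$. With $\zeta=t/(1-t)$, the entries are
$$G_x(a,b)\,\frac{1+\zeta q}{\sqrt{(1+\zeta\kappa_a^2)(1+\zeta\kappa_b^2)}},\qquad q=\kappa_a\kappa_b\frac{G_y(a,b)}{G_x(a,b)}.$$
By hypothesis $q\le\min(\kappa_a^2,\kappa_b^2)$, so they are non-increasing. ∎

**Remark 3.3.** The lemma applies with $\kappa\equiv1$ to any non-expanding map that preserves a Busemann coordinate. In particular it applies to each horospherical projection. Hence $G_X\rightsquigarrow G_{F(X)}$ for every stack $F$ and every finite set $X$.

### 3.3 Straightening

A general non-expanding map can miss the hypothesis of Lemma 3.2 by an unbounded factor. This happens when the image of a vertical geodesic doubles back on itself. The next proposition, our main technical result, repairs this at bounded cost.

**Proposition 3.4.** *There are universal constants $t_0,C>0$ with the following property. Let $f:\mathbb H^D\to\mathbb H^K$ be non-expanding and let $X\subset\mathbb H^D$ be finite. Then there are hyperbolic kernels $G_t$ on $X$, continuously differentiable in $t\in[0,t_0]$, such that:*

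1. *$G_0=G_{f(X)}$ and $\partial_tG_t\ge-CG_t$.*
2. *There are points $(y_a)_{a\in X}$ with Gram matrix $G_{t_0}$, and a point $o'$, for which the numbers $\kappa_a=\langle a,o_\infty\rangle/\langle y_a,o'\rangle$ satisfy*
$$\frac{\kappa_a}{\kappa_b}\,G_{t_0}(a,b)\le C\cosh d(a,b).$$

The idea is to bend the image of every vertical geodesic into new coordinates. Bending everywhere would create errors that add up over the scales. We bend only where $f$ has already shortened the geodesic by a definite amount. Elsewhere the image is close to a geodesic and needs no repair. Each bend then comes with a loss of length, which damps its influence, and the errors form a geometric series. The proof is in Appendix A.

## 4 Universality of Stacks

We now combine the three ingredients.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For all $D,K\ge1$, every bounded $X\subset\mathbb H^D$ and every non-expanding $f:X\to\mathbb H^K$, there is a stack $F$ such that*
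$$d(F(x),f(x))\le C\qquad\text{for all }x\in X.$$

*Proof.* Passing to a finite $1$-net changes the error by at most $2$, so assume $X$ is finite. Extend $f$ to $\mathbb H^D$ and apply Proposition 3.4, with $C\ge1$.

By part 1, the hyperbolic kernels $G_t^{[e^{Ct}]}$ are non-decreasing in $t$. Put $\lambda=e^{Ct_0}$. Padding multiplies all the $\kappa_a$ by a common factor, so part 2 and Lemma 3.2 give
$$G_X^{[C\lambda]}\rightsquigarrow G_{t_0}^{[\lambda]}\rightsquigarrow G_{f(X)}.$$
By Proposition 3.1, some stack sends each padded point of $X$ to within distance $1$ of its target. The original point is within $\operatorname{arccosh}\sqrt{C\lambda}$ of the padded one, and the stack is non-expanding. ∎

**Explained variance.** HoroPCA maximizes $\sigma^2(X)=n^{-2}\sum_{x,y\in X}d(x,y)^2$ over projected copies of an $n$-point dataset. Images are counted with multiplicity.

**Corollary 4.2.** *Let $X\subset\mathbb H^D$ be finite.*

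1. *For an arbitrary map $f:X\to\mathbb H^K$, let $\tau=\max_{x,y\in X}\,[d(f(x),f(y))-d(x,y)]$. The uniform distance from $f$ to the set of stacks lies between $\tau/2$ and $\tau/2+C$.*
2. *Some stack $F$ satisfies $\sigma(F(X))\ge\sigma(f(X))-C$ for every non-expanding $f:X\to\mathbb H^K$.*

*Proof.* The lower bound in part 1 holds because stacks are non-expanding. For the upper bound, pad $X$ with $\lambda=e^\tau$. This moves points by at most $\tau/2+\log2$ and makes $f$ non-expanding, so Theorem 4.1 applies. For part 2, apply the theorem to a nearly optimal $f$ and use the triangle inequality in $\ell_2$. ∎

No such guarantee holds for a single projection.

**Proposition 4.3.** *For even $D>K$, there is a dataset in $\mathbb H^D$ for which every horospherical projection to $K$ dimensions gives $\sigma\le\sqrt8$, while some non-expanding map gives $\sigma\ge\log(D/K)/\sqrt2$.*

*Proof.* Take $x_i=\cosh R\,e_0+\sinh R\,e_i$ for $1\le i\le D$, with $\sinh^2R=D/K$. All pairwise distances equal $\operatorname{arccosh}(1+D/K)$. Sending the two halves of the dataset to two points at this distance gives the lower bound.

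Now fix $K$ ideal points. Let $\Pi$ be the Euclidean projection onto the span of their spatial parts, and let $e$ be a unit vector in $\ker\Pi$. The point
$$\tilde x_i=\cosh R\,e_0+\sinh R\,(\Pi e_i+\|e_i-\Pi e_i\|\,e)$$
has the same Busemann coordinates as $x_i$, and hence the same projection. For $z=\cosh R\,e_0+\sinh R\,e$ we have
$$\tfrac12d(\tilde x_i,z)^2\le\cosh d(\tilde x_i,z)-1\le\sinh^2R\,\|\Pi e_i\|^2.$$
The right side has average at most $1$. Thus $\sigma^2\le8$ for the $\tilde x_i$, and therefore for their projections. ∎

**Arbitrary accuracy.** The additive error can be traded for a constant factor in the Lipschitz constant.

**Theorem 4.4.** *There is a universal $L_0>0$ such that every $L_0$-Lipschitz map from a bounded subset of $\mathbb H^D$ to $\mathbb H^K$ is a uniform limit of stacks.*

The proof, in Appendix B, stores the small-scale geometry of the data in new coordinates. It then applies Theorem 4.1 and uses the stored distances to correct the error.

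## 5 The Limits of Depth

We now show that some loss is unavoidable. Call two indexed configurations *$\eta$-close* if their corresponding distances differ by at most $\eta$. The next result says that, after adding points, any contraction must take place in a single jump.

**Proposition 5.1.** *Let $x_i\mapsto y_i$, $1\le i\le n$, be a non-expanding map between hyperbolic configurations, and let $\eta>0$. There are $\varepsilon>0$ and a non-expanding map $\hat x_i\mapsto\hat y_i$, $1\le i\le\hat n$, with $\hat n\ge n$, such that:*

1. *The first $n$ points of $\hat x$ and $\hat y$ are $\eta/2$-close to $x$ and $y$, respectively.*
2. *If a configuration $z$ in any $\mathbb H^N$ satisfies*
$$d(\hat y_i,\hat y_j)-\varepsilon\le d(z_i,z_j)\le d(\hat x_i,\hat x_j)+\varepsilon\quad\text{for all }i,j\le\hat n,$$
*then its first $n$ points are $\eta$-close to $x$ or $\eta$-close to $y$.*

The proof is in Appendix C.

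Let $\mathcal F$ be any family of non-expanding maps between finite-dimensional hyperbolic spaces of curvature $-1$. Call $\mathcal F$ *universal* if, for every finite non-expanding map $x\mapsto y$ and every $\eta>0$, some member of $\mathcal F$ sends a configuration $\eta$-close to $x$ to a configuration $\eta$-close to $y$.

**Theorem 5.2.** *If the finite compositions of members of $\mathcal F$ and isometric embeddings form a universal family, then $\mathcal F$ itself is universal.*

*Proof.* Fix $x\mapsto y$. We may assume that some distance strictly decreases. Otherwise, add a point obtained by moving $x_1$ along a new coordinate, and send it to $y_1$. Take $\eta$ so small that no configuration is $\eta$-close to both $x$ and $y$. Apply Proposition 5.1, decreasing $\varepsilon$ to at most $\eta/2$.

Some composition sends a configuration $\varepsilon$-close to $\hat x$ to one $\varepsilon$-close to $\hat y$. Its factors are non-expanding, so part 2 applies to every intermediate configuration. The first $n$ points start $\eta$-close to $x$ and end $\eta$-close to $y$. Hence a single factor takes them from the first state to the second. That factor is not an isometric embedding, so it belongs to $\mathcal F$. ∎

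**Corollary 5.3.** *Some non-expanding map of a finite set is not a limit of stacks. Thus the error in Theorem 4.1 cannot be made arbitrarily small, and $L_0$ in Theorem 4.4 is bounded away from $1$.*

*Proof.* Take $\hat x\mapsto\hat y$ as in the preceding proof. By Remark 3.3, a stack approximating it closely would give a continuous motion between two disjoint closed sets of configurations. By Proposition 5.1 this motion stays in their union, which is impossible. Shrinking $\hat y$ slightly toward a point gives an example with Lipschitz constant below $1$. ∎

## 6 Related Work

**Dimensionality reduction in hyperbolic space.** Horospherical projections, their description by rotations, and their non-expansiveness are due to Chami et al. [6]. Tabaghi et al. [17] give a PCA for space forms that is solved by an eigenvector problem. Both works optimize over single projections. Benjamini and Makarychev [3] prove a hyperbolic Johnson–Lindenstrauss lemma with a map that preserves a Busemann coordinate. When normalized to be non-expanding on the data, their map falls under Remark 3.3. Theorem 4.1 assumes no preserved coordinate.

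**Lipschitz-constrained networks.** Anil, Lucas and Grosse [2] interpreted MaxMin activations as folds and asked whether such networks are universal under spectral norm constraints. Euclidean universality was recently proved by Goujon [9] for ReLU networks, and by Murari, Furuya and Schönlieb [14] for several architectures including MaxMin. These are the closest results to ours that we know of. Theorem 5.2 shows that their exact analog fails in hyperbolic space, and Theorems 4.1 and 4.4 show that the failure is bounded uniformly in dimension and diameter.

Murari et al. [15] construct non-expanding layers on Hadamard manifolds from Busemann functions. Theorem 5.2 covers such layers when all hidden states lie in hyperbolic space. It does not cover architectures whose hidden states lie in products or other geometries.

**Folding and continuous contractions.** The leapfrog lemma appears in work of Alexander [1] and of Bezdek and Connelly [4], and Lemma 3.2 adapts their interpolation. Csikós and Horváth [7] note that the Euclidean proofs of Kneser–Poulsen-type inequalities do not transfer readily to hyperbolic space. Folds have been used to explain the expressivity of deep networks [13] and to factor maps of graphs [16]. Theorem 4.1 can be read as a coarse hyperbolic counterpart of the latter. Our straightening borrows the idea of bending into additional dimensions from the deformation theory of hyperbolic manifolds [11].

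## 7 Conclusion

We showed that horospherical projections generate all non-expanding maps of hyperbolic data up to a universal additive constant. We also showed that depth cannot make any non-universal family of non-expanding hyperbolic layers exactly universal. These results concern expressivity. Our stacks use an ambient dimension that grows with the number of points, and we have not bounded their depth or optimized the constants. It remains to determine the necessary width and depth, and the best values of $C$ and $L_0$.

## Appendix A Straightening: Construction and Proofs

We prove Proposition 3.4. Section A.1 defines the deformation. Section A.2 analyzes one vertical line, and Section A.3 compares two. Section A.4 deduces the two parts of the proposition.

### A.1 The deformation

Fix $W=6h+12$ and $t_0=1/(10W)$, with $h$ as in (3). For $z=(x,s)$ in the half-space, put $z^+=(x,e^Ws)$ and
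$$\chi(z)=\min\Big\{1,\ \big(W-1-d(f(z),f(z^+))\big)_+\Big\}.$$
This cutoff is positive where $f$ shortens the segment $[z,z^+]$ by more than $1$. The map $z\mapsto z^+$ is non-expanding by (2), so $\chi$ is $2$-Lipschitz.

For $a\in\mathbb H^D$ and $r\ge0$, define
$$a_r=(x_a,s_a+r),\qquad u_a(r)=d(a,a_r)=\log(1+r/s_a),$$
$$P_a(r)=f(a_r),\qquad \xi_a(r)=\frac{\chi(a_r)}{\sqrt{s_a+r}},\qquad p_a=\xi_aP_a.$$
Fix $t\in[0,t_0]$. For $\rho\le r$, let $T_a(r,\rho)$ be the solution operator of the linear equation
$$\frac{dw}{dr}=t\,\langle p_a,w\rangle\,p_a\qquad\text{in }\mathbb R^{1,K}.\tag{5}$$
Picard iteration shows that $T_a(r,\rho)w\succeq w$ for $w\in\mathcal C$. In particular, $T_a$ preserves the cone order. Put
$$w_a(r)=T_a(r,0)f(a),\qquad m_a(r)=\langle P_a(r),w_a(r)\rangle.$$

By Section 2.3 there are unit vectors $\Phi(z)$ in a Hilbert space $\mathcal H$ with $\Phi(z)\cdot\Phi(z')=(\cosh d(z,z'))^{-2}$. Fix $R\ge0$ and add $L^2([0,R];\mathcal H)$ to $\mathbb R^{1,K}$ as new coordinates. For $\rho\le R$, set
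$$U_a^\rho w=\Big(T_a(R,\rho)w,\ \ r\mapsto\sqrt{2t}\,\langle p_a(r),T_a(r,\rho)w\rangle\,\Phi(a_r)\,\mathbf 1_{r\ge\rho}\Big).$$
Along (5) we have $\frac d{dr}\langle w,w\rangle=2t\langle p_a,w\rangle^2$. So $U_a^\rho$ is a linear isometric embedding, and
$$\gamma_a(\rho)=U_a^\rho P_a(\rho),\qquad y_a=\gamma_a(0)$$
are points of hyperbolic space. The curve $\gamma_a$ is the bent image of the vertical line above $a$. It ends at $\gamma_a(R)=P_a(R)$.

For $\rho\le r$, the vectors $U_a^\rho w$ and $U_a^rT_a(r,\rho)w$ differ by a function supported on $[\rho,r]$. Therefore
$$\langle\gamma_a(\rho),\gamma_a(r)\rangle=\langle T_a(r,\rho)P_a(\rho),P_a(r)\rangle,\qquad\langle y_a,\gamma_a(r)\rangle=m_a(r).\tag{6}$$

For two points $a,b$, write $\delta_r=d(a_r,b_r)$ and $k_r=(\cosh\delta_r)^{-2}$. Our kernel is
$$G_t^R(a,b)=\langle y_a,y_b\rangle=\langle w_a(R),w_b(R)\rangle-2t\int_0^Rk_r\langle p_a,w_a\rangle\langle p_b,w_b\rangle\,dr.\tag{7}$$
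It is smooth in $t$ and equals $\langle f(a),f(b)\rangle$ at $t=0$. Since $(a_r)_{r'}=a_{r+r'}$, we also have
$$\langle\gamma_a(r),\gamma_b(r)\rangle=G_t^{R-r}(a_r,b_r).\tag{8}$$

### A.2 One vertical line

In this subsection we drop the index $a$ and use $u=u_a(r)$ as the parameter. Then $P$ is $1$-Lipschitz, and (5) reads $dw/du=t\chi^2\langle P,w\rangle P$.

**Lemma A.1.** *Let $w$ be a nonzero solution in $\mathcal C$ on $[u_1,u_2]$, and let $m=\langle P,w\rangle$. If $\alpha$ is the measure of $\{u\in[u_1,u_2]:\chi(u)>0\}$, then*
$$m(u_2)\le3\cdot2^{-\alpha/W}e^{u_2-u_1}m(u_1).$$
*In particular, $d(\gamma(u_1),\gamma(u_2))\le u_2-u_1+C$.*

*Proof.* By (1), $(\log m)'\le1+t\chi^2$ almost everywhere. If $u$ lies in the closure of $\{\chi>0\}$, then $d(P(u),P(u+W))\le W-1$. Integrating the equation then gives
$$\begin{aligned}m(u+W)&=\langle P(u+W),w(u)\rangle+t\int_u^{u+W}\chi(v)^2m(v)\langle P(v),P(u+W)\rangle\,dv\\&\le(e^{-1}+tWe^{tW})\,e^Wm(u)\le\tfrac12e^Wm(u).\end{aligned}$$
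Starting from $u_1$, advance to the next point of that closure, jump forward by $W$, and repeat. Between jumps $\log m$ grows at rate at most $1$. There are at least $\alpha/W-1$ complete jumps, and a final incomplete jump costs an extra factor of at most $e^{tW}$. Since $2e^{1/10}<3$, the first claim follows. The second follows from (6). ∎

**Lemma A.2 (No backtracking).** *Let $t=t_0$ and $\bar u=u_a(R)$. Then $(\gamma(0)|\gamma(\bar u))_{\gamma(u)}\le C$ for every $u\in[0,\bar u]$.*

*Proof.* Call a parameter *strong* if $\chi\ge1/2$ there. We first prove
$$(\gamma(u_1)|\gamma(u_2))_{\gamma(u)}\le C\qquad(u_1\le u\le u_2)\tag{9}$$
in two cases.

*Case 1: $u$ is strong.* Put $u'=u+1/8$. If $u_2\le u'$, Lemma A.1 gives (9). Otherwise, let $w$ be the solution with $w(u_1)=P(u_1)$. For $v\in[u,u']$ we have
$$\chi(v)\ge\tfrac14,\qquad\langle P(v),w(v)\rangle\ge e^{-1/8}\langle P(u),w(u)\rangle,\qquad P(v)\succeq e^{-1/8}P(u').$$
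Integrating gives $w(u')\succeq c\,\langle P(u),w(u)\rangle P(u')$. Apply $T(u_2,u')$ and pair with $P(u_2)$. By (6),
$$\langle\gamma(u_1),\gamma(u_2)\rangle\ge c\,\langle\gamma(u_1),\gamma(u)\rangle\,\langle\gamma(u'),\gamma(u_2)\rangle.$$
Taking logarithms gives (9), because $d(\gamma(u),\gamma(u'))\le C$.

*Case 2: no parameter in $(u_1,u_2)$ is strong.* Consider the points $z_j=\gamma(u+jW/2)$ for those integers $j$ whose parameters lie in $[u_1,u_2]$. Let $z_-$ and $z_+$ be the first and last of them. They are within $C$ of $\gamma(u_1)$ and $\gamma(u_2)$. If there are fewer than three points, (9) follows from Lemma A.1.

Otherwise, we use (6). Since $Tw\succeq w$ and $\chi\le1/2$ on the interval, $d(z_{j-1},z_{j+1})\ge W-3/2$. Since $(\log m)'\le1+t$, we have $d(z_j,z_{j+1})\le W/2+3/4$. Hence
$$(z_{j-1}|z_{j+1})_{z_j}\le\tfrac32,\qquad d(z_j,z_{j+1})\ge\tfrac W2-\tfrac94>3+3h.$$

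We finish with the usual argument for broken geodesics [10]. If $(z_-|z_{j+1})_{z_j}\le\frac32+h$, then $(z_-|z_j)_{z_{j+1}}>\frac32+2h$, because these two products sum to $d(z_j,z_{j+1})$. By (3), this forces $(z_-|z_{j+2})_{z_{j+1}}\le\frac32+h$. By induction, both inequalities hold along the whole chain. The same argument from the other end gives $(z_+|z_{j+1})_{z_j}>\frac32+2h$. One more use of (3) gives $(z_-|z_+)_{z_j}\le\frac32+2h$. Taking $j=0$ proves (9).

For general $u$, let $u_1$ be the last strong parameter in $[0,u]$, or $0$ if there is none. Let $u_2$ be the first strong parameter in $[u,\bar u]$, or $\bar u$ if there is none. Apply Case 1 at $u_1$ and $u_2$, where nothing is needed if they are endpoints, and Case 2 at $u$. This shows that the broken path through $\gamma(0),\gamma(u_1),\gamma(u),\gamma(u_2),\gamma(\bar u)$ has length at most $d(\gamma(0),\gamma(\bar u))+C$. The lemma follows from the triangle inequality. ∎

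### A.3 Two vertical lines

Fix $a,b\in\mathbb H^D$. By (2),
$$\sinh(\delta_r/2)=e^{-(u_a(r)+u_b(r))/2}\sinh(\delta_0/2).$$
Let $r_*$ be the least $r\ge0$ with $\delta_r\le1$. The last identity implies
$$u_a(r)+u_b(r)+\delta_r\le\delta_0+1\qquad(r\le r_*).\tag{10}$$
Define
$$\ell_r=\sinh(\delta_r/2)\sqrt{m_a(r)m_b(r)},\qquad d\alpha=\mathbf 1_{\chi(a_r)>0}\,du_a+\mathbf 1_{\chi(b_r)>0}\,du_b.$$
Lemma A.1 gives $\ell_r\le3\cdot2^{-\alpha([\rho,r])/(2W)}\ell_\rho$ for $\rho\le r$. Therefore
$$\int_\rho^\infty\ell_r\,d\alpha\le C\ell_\rho,\qquad\int_\rho^\infty\ell_r^2\,d\alpha\le C\ell_\rho^2.\tag{11}$$
These bounds are what make the construction independent of the number of scales.

Both derivatives of (7) involve the same expression. For points $A,B,Q,Q'$ and a level $r$, put
$$I_r(A,B;Q,Q')=\xi_a^2\langle A,Q\rangle\langle B,Q\rangle+\xi_b^2\langle A,Q'\rangle\langle B,Q'\rangle-2k_r\xi_a\xi_b\langle A,Q\rangle\langle B,Q'\rangle.$$

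**Lemma A.3.** *Let $\mu=\langle A,Q\rangle\langle B,Q'\rangle$ and $q=d(Q,Q')$. Then*
$$I_r=\mu\Big[e^{-\varphi}\big(\xi_ae^{\psi/2}-\xi_be^{-\psi/2}\big)^2+2\xi_a\xi_b\,(e^{-\varphi}-k_r)\Big],$$
*where $|\varphi|,|\psi|\le q$ and $|\varphi|\le qe^{q/2}\sqrt{(\langle A,B\rangle-1)/\mu}$.*

*Proof.* Define $\varphi,\psi$ by $e^{-\varphi+\psi}=\langle B,Q\rangle/\langle B,Q'\rangle$ and $e^{-\varphi-\psi}=\langle A,Q'\rangle/\langle A,Q\rangle$. This gives the identity, and (1) gives the first bounds.

The number $2\varphi$ is the difference between the values of $z\mapsto\log(\langle A,z\rangle/\langle B,z\rangle)$ at $Q$ and at $Q'$. The squared length of the gradient of this function is
$$\frac{2\langle A,B\rangle}{\langle A,z\rangle\langle B,z\rangle}-\frac1{\langle A,z\rangle^2}-\frac1{\langle B,z\rangle^2}\le\frac{2(\langle A,B\rangle-1)}{\langle A,z\rangle\langle B,z\rangle}.$$
On the segment $[Q,Q']$, the last denominator is at least $e^{-q}\mu$ by (1). Integrating along the segment gives the final bound. ∎

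**Lemma A.4.** *For all $t\le t_0$ and $r\le R$,*
$$d(\gamma_a(r),\gamma_b(r))\le\min\{C\delta_r,\ \delta_r+C\}.$$

*Proof.* By (8), it suffices to treat $r=0$ for all $a,b,R$.

Suppose first that $\delta_0\le1$. Let $y_a^r,y_b^r$ be the points constructed with $r$ in place of $R$. Differentiating (7) gives
$$\partial_rG_t^r(a,b)=t\,I_r(y_a^r,y_b^r;P_a(r),P_b(r)).$$
Apply Lemma A.3, with $\mu=m_am_b$ and $q\le\delta_r\le1$. The cutoff $\chi$ is Lipschitz, and the heights $s_a+r$ and $s_b+r$ have ratio at most $e^{\delta_r}$. So the square in that lemma is at most $C\delta_r^2/(s_a+r)$. The whole expression vanishes when both cutoffs vanish. Hence
$$|\partial_rG_t^r|\,dr\le C\Big(\ell_r^2+\ell_r\sqrt{G_t^r-1}\Big)\,d\alpha.$$
We have $G_t^0-1\le C\delta_0^2$ and $\ell_0\le C\delta_0$. By (11), the number $E=\max_{r\le R}(G_t^r-1)$ satisfies $E\le C\delta_0^2+C\delta_0\sqrt E$. Thus $E\le C\delta_0^2$, and $d(y_a,y_b)\le C\delta_0$.

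If $\delta_0>1$, put $\rho=\min(R,r_*)$. Then $d(\gamma_a(\rho),\gamma_b(\rho))\le\delta_\rho+C$. For $\rho=R$ this holds because $f$ is non-expanding. For $\rho=r_*$ it follows from the first case and (8). Lemma A.1 and (10) now give
$$d(y_a,y_b)\le u_a(\rho)+u_b(\rho)+\delta_\rho+C\le\delta_0+C.\qquad∎$$

### A.4 Proof of Proposition 3.4

Choose $R$ so large that $\delta_R\le1$ for every pair in $X$, and put $G_t=G_t^R$.

**The derivative in $t$.** We claim that
$$\partial_tG_t(a,b)=\int_0^RI_r(y_a,y_b;\gamma_a(r),\gamma_b(r))\,dr.\tag{12}$$
For $w,w'\in\mathbb R^{1,K}$, let $V_r(w,w')=\langle U_a^rw,U_b^rw'\rangle$ and
$$J_r(w,w')=\langle p_a,w\rangle V_r(p_a,w')+\langle p_b,w'\rangle V_r(w,p_b)-2k_r\langle p_a,w\rangle\langle p_b,w'\rangle.$$
Along solutions $w,w'$ of (5) for $a$ and $b$, the derivative of $V_r(w(r),w'(r))$ is $2tk_r\langle p_a,w\rangle\langle p_b,w'\rangle$. Hence $\partial_rV_r=-tJ_r$.

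Let $\tilde w_a,\tilde w_b$ be the solutions starting at $f(a),f(b)$ for another parameter $\tilde t$. The function
$$r\mapsto V_r(\tilde w_a(r),\tilde w_b(r))-2\tilde t\int_0^rk_\rho\langle p_a,\tilde w_a\rangle\langle p_b,\tilde w_b\rangle\,d\rho$$
equals $G_t(a,b)$ at $0$ and $G_{\tilde t}(a,b)$ at $R$. Its derivative is $(\tilde t-t)J_r(\tilde w_a,\tilde w_b)$. Letting $\tilde t\to t$ gives $\partial_tG_t=\int_0^RJ_r(w_a,w_b)\,dr$.

Finally, $V_r(P_a,w_b)=\langle\gamma_a(r),y_b\rangle$ and $V_r(w_a,P_b)=\langle y_a,\gamma_b(r)\rangle$, by the support argument used for (6). Together with (6), this proves (12).

**Part 1.** Write $G=G_t(a,b)$. By Lemma A.3, the integrand in (12) is at least $2\xi_a\xi_b\,\mu(e^{-\varphi}-k_r)$, where $\mu=m_am_b$.

Lemma A.4 gives $e^{-\varphi}\ge e^{-\delta_r-C}$, while $k_r\le4e^{-2\delta_r}$. So the integrand is nonnegative when $\delta_r$ exceeds a universal constant. Below that constant, we have $1-k_r\ge c\delta_r^2$, and Lemmas A.3 and A.4 give $|\varphi|\le C\delta_r\sqrt{G/\mu}$. In this range,
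$$\mu(e^{-\varphi}-k_r)\ge\mu(1-k_r-|\varphi|)\ge c\ell_r^2-C\ell_r\sqrt G.$$
Also $2\xi_a\xi_b\,dr\le d\alpha$.

It follows that $I_r\,dr\ge-C\ell_r\sqrt G\,d\alpha$ at every level. Moreover, there is a universal $C_1$ such that $I_r\ge0$ unless $\ell_r\le C_1\sqrt G$. If no level satisfies this last inequality, we are done. Otherwise let $\rho$ be the first one that does. By (11),
$$\partial_tG_t(a,b)\ge-C\sqrt G\int_\rho^R\ell_r\,d\alpha\ge-C\sqrt G\,\ell_\rho\ge-CG.$$

**Part 2.** Let $t=t_0$. The points $\gamma_a(R)=f(a_R)$, for $a\in X$, are within distance $1$ of each other. Let $o'$ be one of them.

Fix $a,b\in X$ and put $z=\gamma_a(r_*)$. Lemma A.2 gives
$$d(y_a,o')\ge d(y_a,z)+d(z,o')-C.$$
Lemmas A.1 and A.4 give $d(y_b,z)\le u_b(r_*)+C$. Two uses of the triangle inequality through $z$ then yield
$$d(y_a,y_b)+d(y_b,o')-d(y_a,o')\le2u_b(r_*)+C.$$
Since $\delta_{r_*}\le1$, we also have $\log(s_b/s_a)\le u_a(r_*)-u_b(r_*)+1$. Recall that $1/\kappa_a=s_a\cosh d(y_a,o')$. Adding the last two inequalities and using (10), we obtain
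$$\log\Big(\frac{\kappa_a}{\kappa_b}G_{t_0}(a,b)\Big)\le u_a(r_*)+u_b(r_*)+C\le d(a,b)+C.\qquad∎$$

## Appendix B Approximation to Arbitrary Accuracy

We prove Theorem 4.4. By passing to fine nets, we may assume $X$ is finite. Let $G=G_X$, and let $f$ be $\theta$-Lipschitz, where the universal constant $\theta\in(0,1)$ is chosen below.

**A coarse approximation.** Realize $G^\theta$ by a hyperbolic configuration, and write $\delta$ for the distance between its points $a$ and $b$. Convexity of $\log\cosh$ gives $\cosh(\theta s)\le(\cosh s)^\theta$, so $f$ is non-expanding on this configuration. Theorem 4.1 provides a stack $F$ on it that is within distance $C$ of $f$. By Remark 3.3, $G^\theta\rightsquigarrow G_F$.

**Correcting the error.** Let $z_t(a)$ be the normalization of $(1-t)F(a)+tf(a)$, and let $g_t$ be the Gram matrix of these points. We claim that
$$|\partial_tg_t(a,b)|\le C\min(1,\delta^2)\,g_t(a,b).$$
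The points move at bounded speed, which gives the claim for $\delta\ge1$.

For $\delta\le1$, the four points $F(a),f(a),F(b),f(b)$ lie in a ball of universal radius in a copy of $\mathbb H^3$. In coordinates centered there, $z_t$ and $\partial_tz_t$ are uniformly Lipschitz functions of their two endpoints. So $v=z_t(a)-z_t(b)$ and $\partial_tv$ both have Euclidean norm $O(\delta)$. The claim follows from $g_t-1=-\frac12\langle v,v\rangle$.

Since $g_t-G^{-\theta}\ge g_t(1-1/\cosh\delta)$, there is a universal $B>0$, independent of $\theta$, such that
$$\partial_tg_t\le B\,(g_t-G^{-\theta}).\tag{13}$$

**Assembling the motion.** Put $\lambda=e^B$ and $\theta=1/(2\lambda)$. We claim that
$$G\ \rightsquigarrow\ 1+\frac{G^\theta-1}\theta\ \rightsquigarrow\ \lambda G^\theta-(\lambda-1)G^{-\theta}\ \rightsquigarrow\ \lambda G_F-(\lambda-1)G^{-\theta}\ \rightsquigarrow\ G_{f(X)}.$$
Every kernel in the following four paths is hyperbolic by (4).

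1. Use $1+(G^s-1)/s$, which is non-decreasing in $s$, and let $s$ fall from $1$ to $\theta$.
2. Use linear interpolation. Each intermediate kernel is a padding of $G^\theta$. The entries do not increase, because $1-G^{-\theta}\le G^\theta-1$ and $1/\theta=2\lambda$.
3. Pad the motion $G^\theta\rightsquigarrow G_F$ with $\Psi=G^{-\theta}$.
4. Use $G^{-\theta}+e^{B(1-t)}(g_t-G^{-\theta})$, which is non-increasing by (13).

Proposition 3.1 completes the proof, with $L_0=\theta$. ∎

## Appendix C Locking a Contraction

We prove Proposition 5.1. Section C.1 builds a device that forces three points into one of two states. Section C.2 connects many such devices.

### C.1 Locking three points

A *pair* is a vector $z=(q,p)\in\mathbb R^{1,D}\oplus\mathbb R^{1,K}$ whose components are future timelike and have equal length. After normalization it represents a source point and its image. Define
$$S(z,z')=\langle q,q'\rangle-\langle p,p'\rangle.$$
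A set $Z$ of pairs describes a non-expanding map exactly when $S\ge0$ on $Z\times Z$.

An *intermediate kernel* on $Z$ is a kernel $\Gamma$ with $\langle p,p'\rangle\le\Gamma(z,z')\le\langle q,q'\rangle$ whose finite restrictions are Gram matrices in Minkowski spaces. We call the upper and lower bounds the *source* and *target* kernels.

**Lemma C.1.** *Suppose $z_1,\dots,z_k\in Z$ are mutually $S$-orthogonal and $\sum c_iz_i=0$. Then $\sum c_i\Gamma(z_i,z)=0$ for every $z\in Z$ and every intermediate kernel $\Gamma$.*

*Proof.* Realize $\Gamma$ on these points by vectors $v_1,\dots,v_k,v$. The $v_i$ have the same Gram matrix as the $q_i$. So $\sum c_iv_i$ has square zero and is orthogonal to the timelike vector $v_1$. It is therefore zero. ∎

**Lemma C.2.** *Let $z_1,z_2,z_3,\omega$ be pairs with $S(z_i,z_j)>0$ for $i\ne j$ and $S(\omega,z_i)=0$. After adding new coordinates, there is a set $Y$ of pairs, all arbitrarily close to $\omega$ after normalization, such that:*

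1. *$S\ge0$ on $Y\cup\{z_1,z_2,z_3\}$.*
2. *The only intermediate kernels on this set are the source and target kernels.*

*Proof.* Equip $\mathbb R^3$ with the symmetric form whose nonzero values on the basis $e_0,e_1,e_2$ are $(e_0,e_2)=1$ and $(e_1,e_1)=-2$. Let $B$ be its tensor square on $U=\mathbb R^3\otimes\mathbb R^3$. The vectors $\nu(\alpha,\beta)=(1,\alpha,\alpha^2)\otimes(1,\beta,\beta^2)$ satisfy
$$B(\nu(\alpha,\beta),\nu(\alpha',\beta'))=(\alpha-\alpha')^2(\beta-\beta')^2.$$
Put $v=\frac12(e_0\otimes e_1-e_1\otimes e_0)$ and $v^*=\frac12(e_1\otimes e_2-e_2\otimes e_1)$. Both are null and orthogonal to each $\nu(i,i)$. Moreover,
$$B(v,v^*)=1,\qquad B(\nu(\alpha,\beta),v^*)=\beta-\alpha.$$

*Construction.* Rescale the $z_i$ by positive factors so that $S(z_i,z_j)=(i-j)^4$. Their span is nondegenerate for $S$. Write $\omega=(o,o')$, and project $(o,-o')$ onto the $S$-orthogonal complement of that span. The result pairs positively with $\omega$. After adding a multiple of $\omega$ and rescaling, it becomes an $S$-null vector $\omega^*$ with $S(\omega,\omega^*)=1$.

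For large $M$, define a linear isometric embedding $\Lambda$ of $(U,B)$ by
$$\nu(i,i)\mapsto z_i,\qquad v\mapsto M\omega,\qquad v^*\mapsto\omega^*/M.$$
Send the orthogonal complement of these five vectors isometrically into new coordinates, independently of $M$. This is possible because $S$ is negative on new source coordinates and positive on new target coordinates. Note that $\Lambda(U)$ contains $(o,0)$ and $(0,o')$.

Let $\Omega=[1,3]\times[4,5]$ and $Y=\Lambda\nu(\Omega)$. Uniformly on $\Omega$,
$$\Lambda\nu(\alpha,\beta)=M(\beta-\alpha)\,\omega+O(1).$$
These vectors are $S$-null. So for large $M$ they are pairs, and they are close to $\omega$ after normalization. Part 1 follows from the formula for $B$.

*Rigidity.* Let $\Gamma$ be an intermediate kernel. Points that share $\alpha$, or share $\beta$, are $S$-orthogonal. By Lemma C.1, each function $\Gamma(\cdot,z)$ is a polynomial of degree at most two along every such line. By interpolation, it is a polynomial on $\Omega$ of degree at most two in each variable. The same polynomial gives its value at $(i,i)$, since the line $\alpha=i$ meets $\Omega$ in a segment. By symmetry, $\Gamma$ is the restriction of a bilinear form on $U$.

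The difference $\Delta=\Gamma-\langle p,p'\rangle$ therefore has degree at most two in each of $\alpha,\beta,\alpha',\beta'$. On $\Omega\times\Omega$ it satisfies
$$0\le\Delta\le(\alpha-\alpha')^2(\beta-\beta')^2.$$
So $\Delta$ is divisible by both squares, and comparing degrees gives $\Delta=\tau B$ for a constant $\tau\in[0,1]$. Thus $\Gamma=\tau\langle q,q'\rangle+(1-\tau)\langle p,p'\rangle$ on $\Lambda(U)$.

If $0<\tau<1$, this form is positive definite on the plane spanned by $(o,0)$ and $(0,o')$. But its matrix in a basis chosen from $Y$ is a Minkowski Gram matrix, which has at most one positive eigenvalue. Hence $\tau\in\{0,1\}$. ∎

### C.2 Proof of Proposition 5.1

Assume $n\ge2$, since the case $n=1$ is trivial. In this subsection, constants may depend on the given configurations, but not on the mesh $\delta$.

**Step 1: A connected skeleton.** After an arbitrarily small padding, the $x_i$ are linearly independent and every distance strictly decreases. The map then extends to an $L$-Lipschitz map $f$ on the whole space, for some $L\in(0,1)$. To see this, move the $y_i$ slightly away from a point along geodesics, extend without expansion, and shrink back.

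Let $\Sigma_0$ be the union of the segments $[x_i,x_j]$. Let $\phi$ send each of them at constant speed onto $[y_i,y_j]$. This map is Lipschitz, because the segments meet only at endpoints and at positive angles. For a new coordinate $e$, put $z^r=\cosh r\,z+\sinh r\,e$, and let
$$\Sigma=\Sigma_0\ \cup\ \{x_i^r:1\le i\le n,\ 0\le r\le R\}\ \cup\ \{z^R:z\in\Sigma_0\}.$$
Extend $f$ from $\Sigma_0$ by setting $f(x_i^r)=y_i$ and $f(z^R)=\phi(z)$.

For large $R$, this map is $L$-Lipschitz on $\Sigma$. On the first two pieces it factors through the closest-point projection. The first and third pieces are at distance at least $R$, while the image has diameter bounded independently of $R$. The remaining pairs of points have the form $z^R,v^r$, with images $\phi(z),\phi(v)$. They satisfy
$$\cosh d(z^R,v^r)-1\ge\cosh R\,(\cosh d(z,v)-1),$$
so $d(z^R,v^r)/d(z,v)\to\infty$ uniformly over $z\ne v$ as $R\to\infty$.

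**Step 2: Attaching locks.** Subdivide the edges of $\Sigma$ into arcs of length between $\delta$ and $2\delta$. Call the vertices $q_j$, starting with $q_i=x_i$ for $i\le n$. The edges are smooth and meet at positive angles, so distinct vertices are at distance at least $c\delta$.

Put $s=\delta^{3/2}$ and $p_j=\cosh s\,f(q_j)+\sinh s\,e_j$, where the $e_j$ are new coordinates. For small $\delta$ and $j\neq k$,
$$d(p_j,p_k)\le L\,d(q_j,q_k)+2s<d(q_j,q_k).$$
Thus the pairs $z_j=(q_j,p_j)$ satisfy $S_{jk}:=S(z_j,z_k)>0$. For adjacent vertices, $S_{jk}=O(\delta^2)$.

A *triple* $T$ consists of a vertex $k$ and two of its neighbors. Take a new source coordinate $e_T$ for each triple, and one new target coordinate $e_*$ shared by all triples. Define $\omega_T=(o_T,o_T')$ by
$$o_T=2q_k+\sqrt3\,e_T,\qquad o_T'=2p_k-\sum_j\beta_je_j+\Big(3-\sum_j\beta_j^2\Big)^{1/2}e_*.$$
Here $j$ runs over the two neighbors, and $\beta_j=2S_{kj}/\sinh s=O(\sqrt\delta)$. Both components have length one. Direct computation gives
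$$S(\omega_T,z_j)=\begin{cases}0,&j\in T,\\2S_{kj}>0,&j\notin T.\end{cases}$$
For a different triple $T'$ centered at $k'$, it gives
$$S(\omega_T,\omega_{T'})=4S_{kk'}+3+O(\sqrt\delta)>0.$$

Apply Lemma C.2 to every triple, taking $Y_T$ so close to $\omega_T$ that these strict inequalities persist. Let $Z$ consist of all the $z_j$ and all the $Y_T$. Then $S\ge0$ on $Z$, so $Z$ describes a non-expanding map.

**Step 3: There are only two states.** An intermediate kernel on $Z$ agrees with the source kernel or the target kernel on each triple. The two kernels differ on every edge of the subdivision, and any two adjacent edges form a triple. Since $\Sigma$ is connected, all triples are in the same state.

In the source state, any three consecutive vertices of $[x_i,x_j]$ remain collinear and in order. The broken path through these vertices is then a geodesic, and its endpoints are at distance $d(x_i,x_j)$.

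In the target state, follow $\Sigma$ from $x_i$ up to $x_i^R$, across to $x_j^R$, and down to $x_j$. This path has $O(1/\delta)$ edges, and its image under $f$ has length $d(y_i,y_j)$. So the intermediate distance between its endpoints is at most $d(y_i,y_j)+O(s/\delta)$. It is also at least $d(p_i,p_j)\ge d(y_i,y_j)-2s$.

Choose the initial padding, and then $\delta$, small enough. Every normalized intermediate kernel then makes the first $n$ points $\eta/2$-close to $x$ in the source state, and $\eta/2$-close to $y$ in the target state. In particular, part 1 holds.

**Step 4: Passing to a finite set.** Suppose part 2 failed for every $\varepsilon>0$ and every finite subset of $Z$ containing $z_1,\dots,z_n$. The Gram matrices of the counterexamples would form a net, each entry of which is eventually bounded. By Tychonoff's theorem, a subnet converges pointwise on $Z\times Z$.

Being hyperbolic is a closed condition on finite matrices, so the limit is a normalized intermediate kernel. Its first $n$ points are $\eta/2$-close to neither $x$ nor $y$, contradicting Step 3. Hence some finite subset of $Z$ and some $\varepsilon>0$ satisfy part 2. ∎
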